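# The classical residual bootstrap for residual empirical processes of stable nonlinear regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove consistency of the classical residual bootstrap for the empirical distribution function of centered regression residuals, smoothed or not, when the regression estimator may be nonlinear. The errors are independent and identically distributed, independent of the design, with finite variance and a Lipschitz density. Each fitted value has to be nondecreasing in its own response, and a bound on the risk and average stability of the fit has to hold in the original and in the bootstrap model. The smoothing bandwidth may tend to zero at any rate. For least squares with a convex penalty or constraint not depending on the responses, these conditions follow from one complexity bound in the original model. With normal errors it allows an effective dimension $o(\sqrt n/(\log n)^{3/2})$. Two examples show that the bound cannot in general be relaxed by more than logarithmic factors.

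AMS Classification: 62G09, 62G08, 62G30

Keywords and Phrases: algorithmic stability, error distribution, isotonic regression, Lasso, resampling

## 1 Introduction

Consider the regression model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the object of interest is the distribution function $F$ of the independent and identically distributed errors. An estimator of $m$ matters here only through its fitted values. We write $\mu=(m(X_i))_{i\le n}$, $Y=(Y_i)_{i\le n}$ and $\hat\mu=T(Y)$, for a measurable map $T:\mathbb R^n\to\mathbb R^n$ that may depend on the design. Put

$$\hat\varepsilon_i=Y_i-\hat\mu_i,\qquad \tilde\varepsilon_i=\hat\varepsilon_i-\frac1n\sum_{j=1}^n\hat\varepsilon_j,\qquad \tilde F_n(y)=\frac1n\sum_{i=1}^nI\{\tilde\varepsilon_i\le y\}.$$

Given a distribution function $L$ and a bandwidth $b_n\ge0$, the smooth version of $\tilde F_n$ is

$$\overline F_n=\mathcal S_n\tilde F_n,\qquad\text{where}\quad \mathcal S_ng(y)=\int g(y-b_nu)\,dL(u).\tag{1.2}$$

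It equals $n^{-1}\sum_iL((y-\tilde\varepsilon_i)/b_n)$ if $b_n>0$, and $\tilde F_n$ if $b_n=0$.

For kernel and local polynomial fits, limit theorems for such estimators are due to Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2004, 2009). Mammen (1996) treats linear models of growing dimension $p$ and finds a dominating bias when $p^2/n\to\infty$. Chatterjee, Gupta and Lahiri (2015) treat the adaptive Lasso.

Because the limit depends on $F$, inference usually relies on resampling. Koul and Lahiri (1994) and Neumeyer (2009) draw from smoothed residuals, as do Tan, Guo and Zhu (2022) in parametric models of growing dimension. Neumeyer (2006, Theorem 3.2) proved that drawing from the residuals themselves is valid for the smoothed process. Her theorem concerns the univariate Nadaraya–Watson estimator, requires at least four moments, and ties $b_n$ to the regression bandwidth. The strongest later result known to us is that of Neumeyer and Van Keilegom (2019), who dispense with smoothing for the same estimator and for least squares in a linear model. In both papers the fit is linear in $Y$.

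The present paper removes the restriction to linear fits. Theorem 3.2 below gives consistency whenever the errors have finite variance and a Lipschitz density, each fitted value is nondecreasing in its own response, and a measure of risk and instability is $o_p(\sqrt n)$ in the original and in the bootstrap model. The design is arbitrary. Every sequence $b_n\to0$ is allowed, since the bootstrap reproduces the smoothing bias.

Theorem 4.1 verifies these conditions for least squares with any convex penalty not depending on $Y$, under a complexity bound that involves only the original model. Under the tail and tuning conditions of section 5, it covers isotonic regression, the sparse Lasso, and least squares over Hölder balls of smoothness $s>d/2$ in dimension $d$. The usual bracketing argument needs $s>d$ even without resampling. We do not treat heteroscedastic errors.

Stability was used in place of entropy conditions by Chen, Syrgkanis and Austern (2022) for finite-dimensional moment equations, and by Steinberger and Leeb (2023) for consistency of the distribution of leave-one-out residuals. We borrow two devices from this literature. One is the double centering identity, which goes back to Rogers and Wagner (1978). The other is the telescoping over dyadic blocks of Bousquet, Klochkov and Zhivotovskiy (2020). The additional steps, in Propositions A.2 and A.3, give uniformity in $y$ at the scale $n^{-1/2}$ from average stability alone.

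Section 2 contains the assumptions and the expansion of the original process, and section 3 the bootstrap theorem. Convex penalties and sharpness are the subject of section 4, and particular estimators that of section 5. The longer proofs are collected in the appendix.

## 2 Assumptions and first results

The design may be fixed or random, in any space. Both it and $m$ may change with $n$, but $F$ may not. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm, and take $n\ge3$.

**A2.1** The errors are independent and identically distributed and independent of the design. They have mean zero, variance $\sigma^2<\infty$ and a density $f$ that is Lipschitz on $\mathbb R$.

**A2.2** For each $i$, the coordinate $T_i(y)$ is nondecreasing in $y_i$.

**A2.3** $L$ is a distribution function and $0\le b_n\to0$.

The tails of $F$ enter through a concave nondecreasing function $w$ on $[0,\infty)$ such that, for some constant $c_0$,

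$$f(y)\le w\big(F(y)\wedge(1-F(y))\big)\quad(y\in\mathbb R),\qquad t\le w(t)\le c_0\sqrt t\quad(0\le t\le1).\tag{2.1}$$

This is no restriction. If $f$ has Lipschitz constant $\Lambda$, then $F\wedge(1-F)\ge f^2/(2\Lambda)$, so $w(t)=c_0\sqrt t$ is always possible. For Laplace, logistic and Student errors one can take $w(t)=Ct$. For normal errors one can take $w(t)=Ct\sqrt{\log(e/t)}$ on $[0,1]$. Fix $w$ and define

$$\lambda_n(u)=\frac{w(t)}t\quad\text{at}\quad t=\big(u\wedge(1-u)\big)\vee n^{-1/2},$$

so that $1\le\lambda_n\le\sqrt n\,w(n^{-1/2})$.

Let $\theta\in\mathbb R^n$ and let $H$ be a distribution function with mean zero and finite variance. Take independent uniform variables $U_1,\dots,U_n,U_1',\dots,U_n'$ on $(0,1)$ and put

$$e_i=H^{-1}(U_i),\qquad \Delta=T(\theta+e)-\theta .$$

A superscript $(j)$ means that $U_j$ has been replaced by $U_j'$. With expectation over the uniform variables only, define

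$$\Xi_n(\theta,H)=\sum_{i=1}^nE\Big[\lambda_n(U_i)\Big\{\Delta_i^2+|\Delta_i-\Delta_i^{(i)}|+\log n\sum_{j\ne i}(\Delta_i-\Delta_i^{(j)})^2\Big\}\Big].\tag{2.2}$$

The three terms measure the risk, the effect of an observation on its own fitted value, and its effect on the other fitted values.

**A2.4** $\Xi_n(\mu,F)=o_p(\sqrt n)$.

Let

$$W_n(y)=\frac1{\sqrt n}\sum_{i=1}^n\big(I\{\varepsilon_i\le y\}-F(y)+f(y)\varepsilon_i\big).$$

By Donsker's theorem, $W_n$ converges weakly in $\ell^\infty(\mathbb R)$ to the centered Gaussian process $G$ with

$$\operatorname{Cov}(G(y),G(z))=\operatorname{Cov}\big(I\{\varepsilon_1\le y\}+f(y)\varepsilon_1,\ I\{\varepsilon_1\le z\}+f(z)\varepsilon_1\big).$$

**Theorem 2.1** *Under A2.1, A2.2 and A2.4, $\|\sqrt n(\tilde F_n-F)-W_n\|_\infty=o_p(1)$.*

The proof is in the appendix. Smoothing adds the deterministic term $B_n=\sqrt n(\mathcal S_nF-F)$, which may diverge. If $L$ has mean zero and finite variance, then $\|B_n\|_\infty=O(\sqrt n\,b_n^2)$.

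**Theorem 2.2** *Under A2.1–4, the process $R_n=\sqrt n(\overline F_n-F)$ satisfies $\|R_n-B_n-W_n\|_\infty=o_p(1)$.*

**Proof.** We argue as in Neumeyer (2006, Theorem 2.2). Call a sequence of processes $V_n$ *regular* if $\|V_n\|_\infty=O_p(1)$ and, for every $\delta>0$,

$$\lim_{a\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{|x-y|\le a}|V_n(x)-V_n(y)|>\delta\Big)=0.$$

For every $a>0$,

$$\|\mathcal S_nV_n-V_n\|_\infty\le\sup_{|x-y|\le a}|V_n(x)-V_n(y)|+2\|V_n\|_\infty\int I\{b_n|u|>a\}\,dL(u).$$

Hence every regular sequence satisfies

$$\|\mathcal S_nV_n-V_n\|_\infty=o_p(1).\tag{2.3}$$

The sequence $W_n$ is regular, and by Theorem 2.1 so is $V_n=\sqrt n(\tilde F_n-F)$. It remains to note that $R_n=B_n+\mathcal S_nV_n$. □

## 3 Residual bootstrap

Let $\mathcal Y_n$ denote the sample, and let $U_1,\dots,U_n$ be independent uniform variables, independent of $\mathcal Y_n$. The variables $\varepsilon_i^*=\tilde F_n^{-1}(U_i)$ are draws with replacement from the centered residuals. Put

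$$Y^*=\hat\mu+\varepsilon^*,\qquad\hat\varepsilon^*=Y^*-T(Y^*).$$

Let $\tilde F_n^*$ be the empirical distribution function of the $\hat\varepsilon_i^*$ after centering, and define

$$\overline F_n^*=\mathcal S_n\tilde F_n^*,\qquad R_n^*=\sqrt n(\overline F_n^*-\tilde F_n).$$

We need the counterpart of A2.4 in the bootstrap model.

**A3.1** $\Xi_n(\hat\mu,\tilde F_n)=o_p(\sqrt n)$.

**Remark 3.1** The definition (2.2) requires no smoothness of $\theta$ or $H$, so it applies to a rough fit $\hat\mu$ and to the discrete law $\tilde F_n$. In sections 4 and 5, A3.1 is deduced from assumptions on the original model. ■

The following is our main result.

**Theorem 3.2** *Assume model (1.1) with A2.1–4 and A3.1. There is a copy $W_n'$ of $W_n$, independent of $\mathcal Y_n$, such that*

$$\|R_n^*-B_n-W_n'\|_\infty=o_p(1).\tag{3.1}$$

*Consequently,*

$$\sup_\varphi\big|E[\varphi(R_n^*)\mid\mathcal Y_n]-E\varphi(R_n)\big|=o_p(1),\tag{3.2}$$

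*where $\varphi$ ranges over the 1-Lipschitz maps from $\ell^\infty(\mathbb R)$ to $[0,1]$. If moreover $\|B_n\|_\infty\to0$, then $R_n^*$ converges weakly to $G$, conditionally on $\mathcal Y_n$, in probability.*

Outer expectations are understood where measurability fails, as in van der Vaart and Wellner (1996).

**Remark 3.3** Suppose that the averages of $\hat\varepsilon$ and of $\hat\varepsilon^*$ are $o_p(n^{-1/2})$. Then Theorems 2.2 and 3.2 also hold when $\overline F_n$ and $\overline F_n^*$ are built from uncentered residuals, as in Neumeyer (2006). Indeed, this only shifts the arguments of $\tilde F_n$ and $\tilde F_n^*$ by those averages. The effect is $o_p(n^{-1/2})$, because $F$ is Lipschitz and, by the case $b_n=0$, both $\sqrt n(\tilde F_n-F)$ and $\sqrt n(\tilde F_n^*-F)$ are regular. ■

The continuous mapping theorem and Pólya's theorem give the usual consequence for critical values.

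**Corollary 3.4** *Let the assumptions of Theorem 3.2 hold with $\|B_n\|_\infty\to0$. Let $\varphi$ be a continuous functional such that $\varphi(G)$ has a continuous distribution function. If $c_{n,\alpha}^*$ is the conditional $\alpha$-quantile of $\varphi(R_n^*)$, $0<\alpha<1$, then $P(\varphi(R_n)\le c^*_{n,\alpha})\to\alpha$.*

## 4 Least squares with a convex penalty

We now specialize to penalized least squares. Constraints are included, since the penalty may be infinite.

**A4.1** $T(y)=\arg\min_{g\in\mathbb R^n}\{\frac12\|y-g\|^2+\operatorname{pen}(g)\}$, where $\operatorname{pen}:\mathbb R^n\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. It may depend on $n$ and on the design, but not on the responses.

For $\nu$ with $\operatorname{pen}(\nu)<\infty$ put

$$\Gamma_\nu(v)=\sup_g\Big\{\langle v,g-\nu\rangle-\tfrac12\|g-\nu\|^2-\operatorname{pen}(g)+\operatorname{pen}(\nu)\Big\}.$$

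With expectation over the errors only, define

$$\gamma_n(t)=\inf_\nu\big\{\|\nu-\mu\|^2+E\,\Gamma_\nu(t\varepsilon)\big\}.$$

Quantities of this type are standard in risk bounds; see Chatterjee (2014) and Liang, Rakhlin and Sridharan (2015). They act as an effective dimension. For projection on a $p$-dimensional subspace containing $\mu$, one has $\gamma_n(t)=t^2\sigma^2p/2$.

**A4.2** For every fixed $t>0$, $\ \gamma_n(t)\,w(n^{-1/2})\log n=o_p(1)$.

For Laplace, logistic and Student errors this reads $\gamma_n(t)=o_p(\sqrt n/\log n)$. For normal errors it reads $\gamma_n(t)=o_p(\sqrt n/(\log n)^{3/2})$. For every law in A2.1 it suffices that $\gamma_n(t)=o_p(n^{1/4}/\log n)$.

**Theorem 4.1** *Assumptions A2.1, A4.1 and A4.2 imply A2.2, A2.4 and A3.1. Under these three assumptions, the conclusions of Theorems 2.1, 2.2 and 3.2 therefore hold for every distribution function $L$ and every sequence $0\le b_n\to0$.*

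Up to logarithmic factors, neither the order $\sqrt n$ nor the order $n^{1/4}$ can be improved.

**Proposition 4.2** *Let $m=0$ and let $T$ be the projection on $\{g:\sum_i|g_i|\le\rho_n\}$. Consider either of the cases*

*(i) $f(y)=e^{-|y|}/2$, $\ w(t)=t$, $\ \rho_n=2\sqrt n$;*

*(ii) $f(y)=(1-|y|)_+$, $\ w(t)=\sqrt{2t}$, $\ \rho_n=\frac23n^{1/4}$.*

*For fixed $t$, the product $\gamma_n(t)w(n^{-1/2})$ is $O(\log n)$ in case (i) and $O(1)$ in case (ii). Nevertheless (3.2) fails for every continuous $L$ and every sequence $b_n>0$.*

## 5 Applications to particular estimators

Assumption A2.1 is in force throughout this section.

### 5.1 The Nadaraya–Watson estimator

**Proposition 5.1** *Let the $X_i$ be independent, with a common density on $[0,1]$ that is Lipschitz and bounded away from zero there. Let $m$ be a fixed Lipschitz function. Let $T$ be the Nadaraya–Watson fit whose kernel $K$ is a bounded symmetric density vanishing outside $[-1,1]$ and whose bandwidth satisfies*

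$$nh_n^4\to0,\qquad nh_n^2/(\log n)^2\to\infty.$$

*Then A2.2, A2.4, A3.1 and the condition of Remark 3.3 hold.*

This recovers Theorem 3.2 of Neumeyer (2006), where we read her assumptions as including a bounded derivative of $m$, as used in her display (A.2). Two moments now suffice, the kernels need not be smooth, and no condition links $b_n$ to $h_n$.

### 5.2 Isotonic regression

Let the design points be distinct real numbers, let $m$ be fixed, bounded and nondecreasing, and let $T$ be isotonic least squares. Obtain $\nu$ by rounding the coordinates of $\mu$ down to multiples of $n^{-1/3}$. Then $\|\nu-\mu\|^2\le n^{1/3}$, and $\nu$ has $O(n^{1/3})$ constant pieces.

For monotone $g$, the vector $g-\nu$ is monotone on each piece. Thus $\Gamma_\nu(v)\le\frac12\sum_B\|\Pi_Bv_B\|^2$, where $B$ runs over the pieces and $\Pi_B$ is the projection on the monotone cone of $\mathbb R^B$. For independent and identically distributed centered errors, $E\|\Pi_B\varepsilon_B\|^2=\sigma^2\sum_{j\le|B|}1/j$ [Soloff, Guntuboyina and Pitman (2019), Corollary 3.3]. Hence $\gamma_n(t)=O(n^{1/3}\log n)$.

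Theorem 4.1 therefore applies whenever $w(t)=O(t^a)$ as $t\to0$ for some $a>2/3$. This includes normal errors and Student errors with more than two degrees of freedom. By contrast, the same bootstrap is inconsistent for the isotonic estimator itself at a point; see Guntuboyina and Sen (2018).

### 5.3 Smoothness and shape constraints in several dimensions

Let the errors be sub-Gaussian. Let $T$ be least squares over a fixed convex class that contains $m$, is compact in the supremum norm, and has $\delta$-entropy $O(\delta^{-\alpha})$ in that norm, with $0<\alpha<2$. The design is arbitrary.

Let $\mathcal C\subset\mathbb R^n$ be the set of vectors of values of the class at the design points. Put $\rho^2=n^{\alpha/(2+\alpha)}$ and

$$Z=\sup\{\langle\varepsilon,x\rangle:x\in\mathcal C-\mu,\ \|x\|\le\rho\}.$$

Dudley's entropy bound gives $(EZ^2)^{1/2}\le Cn^{\alpha/4}\rho^{1-\alpha/2}=C\rho^2$. By convexity, $\langle\varepsilon,x\rangle\le Z\max(1,\|x\|/\rho)$ on $\mathcal C-\mu$. Hence $\Gamma_\mu(t\varepsilon)\le tZ+t^2Z^2/(2\rho^2)$ and $\gamma_n(t)=O(n^{\alpha/(2+\alpha)})$.

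Since $\alpha/(2+\alpha)<1/2$, Theorem 4.1 applies if $w(t)=O(t\log(1/t))$ as $t\to0$, for instance for normal errors. On $[0,1]^d$ this covers Hölder balls with $s>d/2$, and uniformly bounded, uniformly Lipschitz convex functions with $d\le3$. For these classes $\alpha=d/s$ and $\alpha=d/2$, respectively [van der Vaart and Wellner (1996), Theorem 2.7.1 and Corollary 2.7.10].

### 5.4 The Lasso

Let the errors be sub-Gaussian and let $\mu=\mathbf X\beta^0$. Here $\mathbf X$ has $p$ columns of norm at most $\sqrt n$, and $\beta^0$ has support $S$ of size $s$. Assume the compatibility condition

$$\|\delta_S\|_1\le\frac{\sqrt s\,\|\mathbf X\delta\|}{\phi\sqrt n}\quad\text{whenever }\|\delta_{S^c}\|_1\le3\|\delta_S\|_1,$$

with a fixed $\phi>0$. The Lasso fit corresponds to $\operatorname{pen}(g)=\tau_n\min\{\|\beta\|_1:\mathbf X\beta=g\}$. We take $\tau_n=\omega_n\sqrt{n\log(np)}$, where $\omega_n\to\infty$ may grow arbitrarily slowly.

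If $\beta$ attains the minimum and $\delta=\beta-\beta^0$, then $\operatorname{pen}(\mu)-\operatorname{pen}(g)\le\tau_n(\|\delta_S\|_1-\|\delta_{S^c}\|_1)$. So $\Gamma_\mu(v)\le\|v\|^2+\tau_n^2s/(n\phi^2)$ for all $v$. When $\|\mathbf X^\top v\|_\infty\le\tau_n/2$, we have the better bound

$$\Gamma_\mu(v)\le\sup_\delta\Big\{\frac{\tau_n}2\big(3\|\delta_S\|_1-\|\delta_{S^c}\|_1\big)-\frac12\|\mathbf X\delta\|^2\Big\}\le\frac{9\tau_n^2s}{8n\phi^2}.$$

For $v=t\varepsilon$ and large $n$, this case fails with probability at most $n^{-2}$. The Cauchy–Schwarz inequality then gives $\gamma_n(t)=O(1+\omega_n^2s\log(np))$. With normal errors, Theorem 4.1 applies as soon as $\omega_n^2s\log(np)(\log n)^{3/2}=o(\sqrt n)$. No lower bound on the nonzero coefficients is needed.

## A Proofs

### A.1 Preliminaries

Constants $C$ may change from line to line. Let $\zeta_i=\zeta(U_i)$ take values in $[-\infty,\infty]$, and suppose that

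$$\Phi(y)=P(\zeta_1\le y)\quad\text{is 1-Lipschitz on }\mathbb R.\tag{A.1}$$

For $\eta\in[1/n,1]$ put $\psi(x)=(x/\eta)_+\wedge1$ and $\Psi(y)=E\psi(y-\zeta_1)=\eta^{-1}\int_0^\eta\Phi(y-s)\,ds$. For real $a,a'$ define

$$g_i(y;a,a')=\psi(y+a-\zeta_i)-\psi(y+a'-\zeta_i),\qquad \bar g(y;a,a')=\Psi(y+a)-\Psi(y+a'),$$

and $\xi_i=g_i-\bar g$. Here and in Proposition A.2, $\sum_y$ and $\max_y$ denote the sum and supremum over the grid $\eta\mathbb Z$. Since $\sum_y\psi'(y+x)=1/\eta$ for almost all $x$, we have, with $\alpha=|a-a'|$,

$$|g_i|\le1\wedge\frac\alpha\eta,\qquad|\bar g|\le\alpha,\qquad\sum_y|g_i|\le\frac\alpha\eta,\qquad\sum_y|\bar g|\le\frac\alpha\eta.\tag{A.2}$$

**Lemma A.1** *Let $a_i,a_i'$, $i\in B\subset\{1,\dots,n\}$, be constants and let $v=\sum_{i\in B}|a_i-a_i'|$. Then, with a universal $C$,*

$$E\max_y\Big|\sum_{i\in B}\xi_i(y;a_i,a_i')\Big|\le C\big(\sqrt{v\log n}+\log n\big).$$

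**Proof.** Each $g_i$ has constant sign, so $|\xi_i|\le1$ and $E\xi_i^2\le|\bar g(y;a_i,a_i')|$. Let $v_y$ be the sum of these bounds over $i\in B$. By (A.2), $v_y\le v$ and $\sum_yv_y\le v/\eta$.

Write $Z$ for the maximum. For $0<s\le1$ we have $Ee^{\pm s\xi_i}\le\exp(s^2E\xi_i^2)$, and so

$$E\cosh(sZ)\le1+\sum_y\big(e^{s^2v_y}-1\big)\le1+\frac{s^2v}\eta e^{s^2v}\le\frac{e^{2s^2v}}\eta .$$

Jensen's inequality gives $EZ\le s^{-1}\log(2n)+2sv$. Take $s=1\wedge\sqrt{\log(2n)/v}$. □

### A.2 Proofs of Theorems 2.1 and 3.2

Both proofs use Proposition A.3 below. A bar over a vector denotes the average of its coordinates, and all remainders are uniform in $y$.

**Proof of Theorem 2.1.** Let $F_n$ and $\hat F_n$ be the empirical distribution functions of $\varepsilon$ and $\hat\varepsilon$, and let $\Delta=\hat\mu-\mu$. As $\lambda_n\ge1$, A2.4 gives $\|\Delta\|^2=o_p(\sqrt n)$, and so $\bar\Delta=o_p(n^{-1/4})$.

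Apply Proposition A.3 conditionally on the design, with $(\theta,H)=(\mu,F)$, $c=0$, and $F(\varepsilon_i)$ in the role of $U_i$. This yields

$$\hat F_n(y)=F_n(y)+f(y)\bar\Delta+o_p(n^{-1/2}).$$

The average residual is $r=\bar\varepsilon-\bar\Delta=o_p(n^{-1/4})$. Since $\sqrt n(F_n-F)$ is regular and $f$ is Lipschitz,

$$\begin{aligned}\tilde F_n(y)=\hat F_n(y+r)&=F_n(y)+f(y)(r+\bar\Delta)+O(r^2+|r\bar\Delta|)+o_p(n^{-1/2})\\&=F_n(y)+f(y)\bar\varepsilon+o_p(n^{-1/2}).\end{aligned}\tag{A.3}$$

This is the assertion. □

**Proof of Theorem 3.2.** By Theorem 2.1, $V_n=\sqrt n(\tilde F_n-F)$ is regular. Let $W_n'$ be built like $W_n$ from $\varepsilon_i'=F^{-1}(U_i)$. Let $F_n^*$ and $\hat F_n^*$ be the empirical distribution functions of $\varepsilon^*$ and $\hat\varepsilon^*$.

*Step 1: the bootstrap errors.* We have $n^{-1}\|\tilde\varepsilon-\varepsilon\|^2=o_p(1)$. Also $F_n\to F$ almost surely in the quadratic Wasserstein distance [Bickel and Freedman (1981), Lemma 8.4]. Therefore

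$$\int_0^1\big(\tilde F_n^{-1}-F^{-1}\big)^2\,du=o_p(1).\tag{A.4}$$

Both laws are centered, so this integral is the conditional second moment of $\sqrt n(\bar\varepsilon^*-\bar\varepsilon')$. If $\alpha_n$ is the empirical process of the $U_i$, then $\sqrt n(F_n^*-\tilde F_n)=\alpha_n\circ\tilde F_n=\alpha_n\circ F+o_p(1)$. It follows that $\sqrt n(F_n^*-F)$ is regular, that $\bar\varepsilon^*=O_p(n^{-1/2})$, and that

$$\sqrt n\big(F_n^*-\tilde F_n+f\bar\varepsilon^*\big)=W_n'+o_p(1).\tag{A.5}$$

*Step 2: the bootstrap residuals.* Put $\Delta^*=T(Y^*)-\hat\mu$. By A3.1, $\|\Delta^*\|^2=o_p(\sqrt n)$. Note that $\hat\varepsilon_i^*\le y$ if and only if $U_i\le\tilde F_n(y+\Delta_i^*)$.

Fix $\delta\in(0,1)$. Choose $M$ and $a>0$ so that, for large $n$, the event

$$\|V_n\|_\infty\le M-2,\qquad\sup_{|x-y|\le a}|V_n(x)-V_n(y)|\le\delta$$

has probability at least $1-\delta$. We work on this event.

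Let $\mathcal G=\{k\delta/\sqrt n:k\in\mathbb Z,\ |k\delta|\le M\}$, a set whose size does not depend on $n$. For each $y$ choose $c=c(y)\in\mathcal G$ with $\delta\le\sqrt n\,c-V_n(y)\le2\delta$. If $|\Delta_i^*|\le a$, then $\tilde F_n(y+\Delta_i^*)\le F(y+\Delta_i^*)+c$. At most $\|\Delta^*\|^2/a^2=o_p(\sqrt n)$ indices have $|\Delta_i^*|>a$.

Apply Proposition A.3 conditionally on $\mathcal Y_n$, with $(\theta,H)=(\hat\mu,\tilde F_n)$, to each element of $\mathcal G$. We obtain

$$\begin{aligned}n\hat F_n^*(y)&\le\sum_iI\{U_i\le F(y+\Delta_i^*)+c\}+o_p(\sqrt n)\\&=\sum_iI\{U_i\le F(y)+c\}+nf(y)\bar\Delta^*+o_p(\sqrt n)\\&\le nF_n^*(y)+nf(y)\bar\Delta^*+2\delta\sqrt n+o_p(\sqrt n).\end{aligned}$$

The last line uses $F(y)+c\le\tilde F_n(y)+2\delta/\sqrt n$ and the asymptotic equicontinuity of $\alpha_n$. Choosing instead $-2\delta\le\sqrt n\,c-V_n(y)\le-\delta$ gives the matching lower bound. As $\delta$ is arbitrary,

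$$\hat F_n^*=F_n^*+f\bar\Delta^*+o_p(n^{-1/2}).$$

*Step 3: centering and smoothing.* The calculation (A.3) now applies to the bootstrap quantities. Together with (A.5) it shows that $V_n^*=\sqrt n(\tilde F_n^*-\tilde F_n)=W_n'+o_p(1)$. Finally,

$$R_n^*=B_n+\mathcal S_nV_n^*+(\mathcal S_nV_n-V_n),$$

so (2.3) gives (3.1).

The left side of (3.2) is at most

$$E\big[1\wedge\|R_n^*-B_n-W_n'\|_\infty\mid\mathcal Y_n\big]+E\big[1\wedge\|R_n-B_n-W_n\|_\infty\big],$$

which is $o_p(1)$ by (3.1) and Theorem 2.2. If $\|B_n\|_\infty\to0$, then $R_n$ converges weakly to $G$, and the last assertion follows from (3.2). □

### A.3 Auxiliary results

The first result concerns shifts that do not depend on the observation being shifted.

**Proposition A.2** *Assume (A.1). For each $i$ let $d_i$ be a function of $(U_j)_{j\ne i}$, and put*

$$R=\sum_iEd_i^2,\qquad S=\sum_{i\ne j}E(d_i-d_i^{(j)})^2 .$$

*If $R+S\log n\le z\sqrt n$ for some $z\in[n^{-1/2},1]$, then, with a universal $C$,*

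$$E\sup_{x\in\mathbb R}\Big|\sum_i\big[I\{\zeta_i\le x+d_i\}-I\{\zeta_i\le x\}-\Phi(x+d_i)+\Phi(x)\big]\Big|\le Cz^{1/7}\sqrt n .$$

**Proof.** Put $\varrho=z^{1/7}$ and $\eta=\varrho/\sqrt n$. Then $n\eta=\varrho\sqrt n\ge n^{3/7}\ge\log n$. Choose an integer $J\ge0$ such that $N=2^J$ lies between $\varrho\sqrt n/\log n$ and $2\varrho\sqrt n/\log n$.

*(a) Reduction to the grid.* If $y\in\eta\mathbb Z$ and $y\le x<y+\eta$, then for every real $d$

$$\psi(y+d-\zeta_i)\le I\{\zeta_i\le x+d\}\le\psi(y+2\eta+d-\zeta_i).$$

Both $\Psi(y+d)$ and $\Psi(y+2\eta+d)$ are within $2\eta$ of $\Phi(x+d)$. The supremum in the proposition is therefore at most

$$\max_y\Big|\sum_i\xi_i(y;d_i,0)\Big|+\max_y\Big|\sum_i\xi_i(y;2\eta,0)\Big|+4n\eta .$$

By Lemma A.1 the last two terms have expectation at most $C\varrho\sqrt n$.

*(b) Telescoping over blocks.* Give the indices independent uniform labels in $\{0,1\}^J$, independent of everything else. For $0\le k\le J$, let $B_k(i)$ be the block of indices whose first $k$ digits agree with those of $i$. Let $d_{i,k}$ result from $d_i$ by integrating out all $U_j$ with $j\in B_k(i)$. In particular $d_{i,0}=Ed_i$. Then

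$$\xi_i(y;d_i,0)=\xi_i(y;d_{i,0},0)+\sum_{k=1}^J\xi_i(y;d_{i,k},d_{i,k-1})+u_i(y),\qquad u_i(y)=\xi_i(y;d_i,d_{i,J}).$$

For $j\ne i$ we have $P(j\in B_k(i))=2^{-k}$. The Efron–Stein inequality, applied within $B_k(i)$, gives $\sum_iE(d_i-d_{i,k})^2\le2^{-k-1}S$. Given the labels, $d_{i,k}$ is a martingale in $k$ closed by $d_i$. Hence, by the Cauchy–Schwarz inequality,

$$\sum_iE|d_{i,k}-d_{i,k-1}|\le\sqrt{nS2^{-k}},\qquad\sum_iE|d_i-d_{i,J}|\le\sqrt{nS/N}\le\varrho^3\sqrt n.\tag{A.6}$$

Lemma A.1, with $v\le\sqrt{nR}$, bounds the expected maximum of $|\sum_i\xi_i(y;d_{i,0},0)|$ by $C((nR)^{1/4}\sqrt{\log n}+\log n)\le C\varrho\sqrt n$.

Let $B$ be a block of level $k\ge1$. For $i\in B$, neither $d_{i,k}$ nor $d_{i,k-1}$ depends on $(U_j)_{j\in B}$. So Lemma A.1 applies to the sum over $B$, conditionally on the labels and the remaining variables. There are at most $2^k$ blocks of level $k$. By the Cauchy–Schwarz inequality and (A.6), levels $1,\dots,J$ contribute at most

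$$C\sum_{k=1}^J\Big((nS2^k)^{1/4}\sqrt{\log n}+2^k\log n\Big)\le C\Big((nSN)^{1/4}\sqrt{\log n}+N\log n\Big)\le C\varrho\sqrt n .$$

*(c) The remainder.* It suffices to prove

$$\sum_yE\Big(\sum_iu_i(y)\Big)^2\le C\varrho^2n.\tag{A.7}$$

Each $u_i(y)$ has mean zero with respect to $U_i$, and $Eu_i(y)^2\le E|g_i(y;d_i,d_{i,J})|$. By (A.2) and (A.6), the diagonal terms sum to at most $\varrho^3\sqrt n/\eta=\varrho^2n$.

For the other terms, fix the labels and $i\ne j$. Integration over $U_i$ or $U_j$ shows that $u_i^{(j)}u_j$, $u_iu_j^{(i)}$ and $u_i^{(j)}u_j^{(i)}$ have mean zero. This gives the double centering identity

$$E[u_iu_j]=E\big[(u_i-u_i^{(j)})(u_j-u_j^{(i)})\big].$$

Moreover,

$$u_i-u_i^{(j)}=\xi_i(y;d_i,d_i^{(j)})-\xi_i(y;d_{i,J},d_{i,J}^{(j)}).$$

So we have to bound four products $\xi_i(y;a,a')\,\xi_j(y;b,b')$, where

$$a\in\{d_i,d_{i,J}\},\quad a'=a^{(j)},\qquad b\in\{d_j,d_{j,J}\},\quad b'=b^{(i)}.$$

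With $\alpha=|a-a'|$ and $\beta=|b-b'|$, we claim that

$$E\sum_y\big|\xi_i(y;a,a')\,\xi_j(y;b,b')\big|\le\frac8\eta E(\alpha^2+\beta^2).\tag{A.8}$$

Expand $\xi=g-\bar g$. By (A.2), the three products containing a factor $\bar g$ sum over $y$ to at most $3\alpha\beta/\eta$.

Consider the product $g_ig_j$. If $g_i\ne0$, then $|y+a'-\zeta_i-\eta/2|\le\alpha+\eta/2$. If $g_j\ne0$, then $|y+b'-\zeta_j-\eta/2|\le\beta+\eta/2$. Hence, on the event $\{\beta\le\alpha\}$,

$$\sum_y|g_ig_j|\le\frac\alpha\eta\Big(1\wedge\frac\alpha\eta\Big)\,I\big\{\zeta_i,\zeta_j\in\mathbb R,\ |\zeta_i-\zeta_j-a'+b'|\le2\alpha+\eta\big\}.$$

None of $\alpha$, $a'$, $b'$, $\zeta_j$ depends on $U_i$. By (A.1), the integral of the right side over $U_i$ is at most

$$\frac\alpha\eta\Big(1\wedge\frac\alpha\eta\Big)(4\alpha+2\eta)\le\frac{6\alpha^2}\eta .$$

The event $\{\alpha<\beta\}$ is treated symmetrically, integrating over $U_j$. This proves (A.8).

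By Jensen's inequality, $E(d_{i,J}-d_{i,J}^{(j)})^2\le E(d_i-d_i^{(j)})^2$. The terms with $i\ne j$ therefore contribute at most $CS/\eta\le C\varrho^6n$, and (A.7) follows. □

We next allow the shift to depend monotonically on the observation itself. With $\Delta$ as in (2.2) and $c\in\mathbb R$, put

$$Z_n(c)=\frac1{\sqrt n}\sup_{y\in\mathbb R}\Big|\sum_i\big[I\{U_i\le F(y+\Delta_i)+c\}-I\{U_i\le F(y)+c\}-f(y)\Delta_i\big]\Big|.$$

**Proposition A.3** *Assume A2.1 and A2.2, and let $0<\delta<1/2$ and $M\ge1$. There are $z_0,C>0$, depending only on $F,w,\delta,M$, such that $z=\Xi_n(\theta,H)/\sqrt n\le z_0$ implies*

$$\sup_{|c|\le M/\sqrt n}EZ_n(c)\le2\delta+C\big(z^{1/7}+n^{-1/14}\log n\big).$$

*In particular, the left side tends to zero (in probability) whenever $z$ does.*

**Proof.** *(a) Layers.* Choose the integer $q$ with $2^{-q}\le\delta/\sqrt n<2^{1-q}$. The points $2^{-k}$ and $1-2^{-k}$, $1\le k\le q$, cut $(0,1)$ into consecutive intervals $I_0,\dots,I_{r+1}$, where $r\le C\log n$. Let $p_l$ be the length of $I_l$. Then $p_l\ge\delta/(2\sqrt n)$, adjacent lengths differ by a factor of at most two, and $u\wedge(1-u)\le2p_l$ on $I_l$.

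For $1\le l\le r$ put

$$\Phi_l(x)=P\big(U_1\in I_l,\ U_1\le F(x)+c\big),\qquad f_l=w(C_1p_l),\qquad C_1=4+2M/\delta .$$

The function $\Phi_l$ has density $f(x)I\{F(x)+c\in I_l\}$, which is at most $f_l$ by (2.1). For $u\in I_{l\pm1}$ we have $(u\wedge(1-u))\vee n^{-1/2}\le C_1p_l$. Since $w(t)/t$ is nonincreasing,

$$f_l/p_{l\pm1}\le2C_1\lambda_n(u)\qquad\text{for }u\in I_{l\pm1}.\tag{A.9}$$

Also $f_l\le C\sqrt{p_l}$, and each dyadic length occurs at most four times. Thus $\sum_lf_l^{1/7}\le C$.

*(b) Brackets.* Let $d_{i,l}$ be the average of $\Delta_i$ over $U_i\in I_l$, and $\Delta_i^0$ its average over $U_i\in(0,1)$, with the other variables held fixed. By A2.2,

$$d_{i,l-1}\le\Delta_i\le d_{i,l+1}\qquad\text{if }U_i\in I_l,\ 1\le l\le r.$$

Define

$$D^\pm(y)=\sum_{l=1}^r\sum_iI\{U_i\in I_l\}\big[I\{U_i\le F(y+d_{i,l\pm1})+c\}-I\{U_i\le F(y)+c\}\big].$$

Let $N_0$ be the number of $U_i$ in $I_0\cup I_{r+1}$, so that $EN_0\le2\delta\sqrt n$. The sum of the indicator differences in $Z_n(c)$ lies between $D^-(y)-N_0$ and $D^+(y)+N_0$. It remains to compare $D^\pm(y)$ with $f(y)\sum_i\Delta_i$.

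*(c) The stochastic part.* Let $Q(v)=\inf\{x:F(x)\ge v\}\in[-\infty,\infty]$, so that $Q(v)\le x$ if and only if $v\le F(x)$. For fixed $l$, take $\zeta_i=f_l\,Q(U_i-c)$ if $U_i\in I_l$ and $\zeta_i=\infty$ otherwise. Then (A.1) holds.

Take $d_i=f_l\,d_{i,l\pm1}$. By Jensen's inequality and (A.9), the quantities of Proposition A.2 satisfy

$$R+S\log n\le\frac{f_l^2}{p_{l\pm1}}\sum_iE\Big[I\{U_i\in I_{l\pm1}\}\Big\{\Delta_i^2+\log n\sum_{j\ne i}(\Delta_i-\Delta_i^{(j)})^2\Big\}\Big]\le2C_1f_l\,z\sqrt n .$$

For small $z_0\le1$, that proposition applies with $(2C_1f_lz)\vee n^{-1/2}$ in place of $z$. Put

$$A^\pm(y)=\sum_i\sum_{l=1}^r\big[\Phi_l(y+d_{i,l\pm1})-\Phi_l(y)\big].$$

Summing over $l$, we obtain

$$E\|D^\pm-A^\pm\|_\infty\le C\sqrt n\,\big(z^{1/7}+n^{-1/14}\log n\big).$$

*(d) The drift.* Replace each $d_{i,l\pm1}$ in $A^\pm$ by $\Delta_i^0$. By (A.9) and Jensen's inequality, the expected supremum of the change is at most

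$$\sum_{i,l}f_l\,E|d_{i,l\pm1}-\Delta_i^0|\le2C_1\sum_iE\big[\lambda_n(U_i)|\Delta_i-\Delta_i^{(i)}|\big]\le Cz\sqrt n .$$

The density of $\sum_{l=1}^r\Phi_l$ differs from $f$ only where $F\wedge(1-F)\le(M+1)/\sqrt n$. There $f\le Cn^{-1/4}$, by (2.1). As $f$ is Lipschitz,

$$\Big|\sum_{l=1}^r\big[\Phi_l(y+\Delta_i^0)-\Phi_l(y)\big]-f(y)\Delta_i\Big|\le C\Big(n^{-1/4}|\Delta_i^0|+(\Delta_i^0)^2+|\Delta_i-\Delta_i^0|\Big).$$

Summed over $i$, the right side has expectation at most $C(\sqrt z+z)\sqrt n$. Combining (b), (c) and (d) proves the inequality. For the last assertion, let first $n\to\infty$ and then $\delta\to0$. □

### A.4 Proof of Theorem 4.1

The minimizer in A4.1 satisfies, for all $\nu$,

$$\langle y-T(y),\nu-T(y)\rangle\le\operatorname{pen}(\nu)-\operatorname{pen}(T(y)).\tag{A.10}$$

Adding two such inequalities gives the familiar bound

$$\|T(y)-T(y')\|^2\le\langle T(y)-T(y'),y-y'\rangle.\tag{A.11}$$

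This implies A2.2, and it shows that $T$ is 1-Lipschitz.

*Step 1: stability from covariance.* Use the notation of (2.2). By (A.11),

$$\sum_jE\|\Delta-\Delta^{(j)}\|^2\le\sum_jE\big[(\Delta_j-\Delta_j^{(j)})(e_j-e_j^{(j)})\big]=2E\langle e,\Delta\rangle .$$

In particular $E\langle e,\Delta\rangle\ge0$.

Let $a_H=E|e_1|$ and $k(u)=\int_u^1H^{-1}$. The function $k$ is concave, vanishes at $0$ and $1$, and has maximum $a_H/2$. Therefore $k(u)\ge a_Hu(1-u)/2$. For nondecreasing square-integrable $g$ and $a_H>0$, it follows that

$$E|g(U_i)-g(U_i')|=\int2u(1-u)\,dg(u)\le\frac4{a_H}\int k\,dg=\frac4{a_H}E[g(U_i)e_i].$$

Apply this to $\Delta_i$ as a function of $U_i$. We obtain

$$\frac{\Xi_n(\theta,H)}{\sqrt n}\le w(n^{-1/2})\Big\{E\|\Delta\|^2+\Big(\frac4{a_H}+2\log n\Big)E\langle e,\Delta\rangle\Big\}.\tag{A.12}$$

*Step 2: covariance from complexity.* Write $e=e^\circ+s$ for arbitrary square-integrable random vectors $e^\circ$ and $s$. Let $\operatorname{pen}(\nu)<\infty$ and $D=T(\theta+e)-\nu$. By (A.10),

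$$\operatorname{pen}(\nu)-\operatorname{pen}(\nu+D)\ge\|D\|^2-\langle\theta-\nu+e,D\rangle .$$

Inserting $g=\nu+D$ in the definition of $\Gamma_\nu(2e^\circ)$ gives

$$\Gamma_\nu(2e^\circ)\ge\langle e,D\rangle+\tfrac12\|D\|^2-\langle\theta-\nu+2s,D\rangle\ge\langle e,D\rangle+\tfrac14\|D\|^2-\|\theta-\nu+2s\|^2 .$$

The difference $D-\Delta=\theta-\nu$ is constant, so $E\langle e,D\rangle=E\langle e,\Delta\rangle\ge0$. Hence

$$E\langle e,\Delta\rangle+E\|\Delta\|^2\le C\big(E\Gamma_\nu(2e^\circ)+\|\theta-\nu\|^2+E\|s\|^2\big).\tag{A.13}$$

For $(\theta,H)=(\mu,F)$ and $s=0$, the infimum over $\nu$ of the right side is $C\gamma_n(2)$. With (A.12) and A4.2 this proves A2.4. By Markov's inequality it also gives

$$\|\hat\mu-\mu\|^2\,w(n^{-1/2})\log n=o_p(1).\tag{A.14}$$

*Step 3: comparison of the error laws.* Daniels (1945) showed that the empirical distribution function $\mathbb G_n$ of a uniform sample satisfies $P(\sup_{0<u\le1}\mathbb G_n(u)/u\ge\kappa)=1/\kappa$ for $\kappa>1$. Thus, with probability at least $1-2/\kappa$, the empirical law of the errors gives every half-line at most $\kappa$ times its mass under $F$.

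Fix $\kappa>1/(F(0)\wedge(1-F(0)))$. With probability tending to one, we also have $\kappa F(-|\bar\varepsilon|)\ge1$ and $\kappa(1-F(|\bar\varepsilon|))\ge1$. Let $P_n^\circ$ be the empirical law of the $\varepsilon_i-\bar\varepsilon$. On the intersection of these events, for all $x\ge0$,

$$P_n^\circ(x,\infty)\le\kappa P(2\varepsilon_1>x),\qquad P_n^\circ(-\infty,-x)\le\kappa P(2\varepsilon_1<-x).$$

For $x\ge2|\bar\varepsilon|$ this follows from the bound on half-lines. For smaller $x$ the right sides are at least one.

Let $\chi\ge0$ be convex on $\mathbb R$ with $\chi(0)=0$. Each set $\{\chi>t\}$, $t>0$, is a union of at most two half-lines of the above form. Therefore

$$\int\chi\,dP_n^\circ\le\kappa E\chi(2\varepsilon_1)\le E\chi(2\kappa\varepsilon_1).$$

Both laws are centered, so subtracting a supporting line at zero extends the outer inequality to all convex $\chi$.

The function $\Gamma_\nu$ is convex and grows at most quadratically. Let $e^\circ$ have independent coordinates with law $P_n^\circ$. Replacing them one at a time gives, simultaneously for all $\nu$,

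$$E[\Gamma_\nu(2e^\circ)\mid\mathcal Y_n]\le E\Gamma_\nu(4\kappa\varepsilon).\tag{A.15}$$

*Step 4: the bootstrap model.* The left side of (A.13) depends only on the law of $e$. For $(\theta,H)=(\hat\mu,\tilde F_n)$ we may thus take $e_i=\tilde\varepsilon_{\pi(i)}$, with independent uniformly distributed indices $\pi(i)$. Put $e_i^\circ=\varepsilon_{\pi(i)}-\bar\varepsilon$. Then $E[\|s\|^2\mid\mathcal Y_n]\le\|\hat\mu-\mu\|^2$.

By (A.15), with probability at least $1-2/\kappa-o(1)$, the left side of (A.13) is at most

$$C\big(\gamma_n(4\kappa)+\|\hat\mu-\mu\|^2\big).$$

By (A.4), whose proof did not use A3.1, $a_H\to E|\varepsilon_1|>0$ in probability. Since $\kappa$ can be arbitrarily large, (A.12), (A.14) and A4.2 give A3.1. □

### A.5 Proofs of Propositions 4.2 and 5.1

**Proof of Proposition 4.2.** The orders of $\gamma_n$ follow from $\Gamma_0(v)\le\rho_n\|v\|_\infty$.

Define $a_n$ by $P(|\varepsilon_1|>a_n)=n^{-1/2}$. In both cases $\sum_i(|\varepsilon_i|-a_n)_+$ has mean $\rho_n/2$ and variance $o(\rho_n^2)$. With probability tending to one, this sum is less than $\rho_n$ while $\sum_i|\varepsilon_i|>\rho_n$. The projection is then soft thresholding at the level $\tau>0$ that solves $\sum_i(|\varepsilon_i|-\tau)_+=\rho_n$, and $\tau<a_n$.

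All indices with $\varepsilon_i>a_n$ consequently have the same residual $\tau$. There are $(\frac12+o_p(1))\sqrt n$ of them. Since $\overline F_n^*$ is continuous, with probability tending to one $R_n^*$ has a jump of size at least $1/3$ for every bootstrap sample. On the other hand, $R_n$ is continuous.

Let $\varphi(g)$ be the distance of $g$ from the bounded continuous functions, truncated at one. Then $\varphi(R_n)=0$ and $\varphi(R_n^*)\ge1/6$, so (3.2) fails. □

**Proof of Proposition 5.1.** Write $h=h_n$, $K_{ij}=K((X_i-X_j)/h)$ and $s_i=\sum_jK_{ij}$. Then $T(y)=Ay$ with $a_{ij}=K_{ij}/s_i\ge0$ (and $0/0=0$), so A2.2 holds.

Let $f_X$ be the design density and $f_h(x)=\int K(u)f_X(x+hu)\,du$. This function is bounded above and away from zero on $[0,1]$, and it equals $f_X+O(h)$ on $[h,1-h]$. By Bernstein's inequality, with probability tending to one,

$$\max_i\Big|\frac{s_i}{nh}-f_h(X_i)\Big|\le C\sqrt{\frac{\log n}{nh}},\tag{A.16}$$

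and at most $Cnh$ design points lie outside $[2h,1-2h]$. We work on this event. There $a_{ij}\le C/(nh)$, the row sums of $A$ equal one, and its column sums are bounded. Hence $A$ has bounded operator norm, and $\sum_ia_{ii}+\sum_{i,j}a_{ij}^2\le C/h$.

*Stability.* By (2.1), $E\lambda_n(U_1)\le C$, $E\lambda_n(U_1)^2\le C\log n$ and $\lambda_n\le Cn^{1/4}$. In particular $a_{ii}\lambda_n\le C$. We have $\Delta=(A-I)\theta+Ae$, and $\Delta_i-a_{ii}e_i$ is independent of $U_i$. If $H$ has variance $\sigma_H^2$, the three terms of (2.2) are therefore at most constant multiples of

$$\|(A-I)\theta\|^2+\frac{\sigma_H^2}h,\qquad\frac{\sigma_H\sqrt{\log n}}h,\qquad\frac{\sigma_H^2\log n}h .$$

Since $\|(A-I)\mu\|_\infty\le Ch$, the bandwidth conditions give A2.4. Next, $\|(A-I)\hat\mu\|\le\|(A-I)\mu\|+C\|\hat\mu-\mu\|=o_p(n^{1/4})$, and the variance of $\tilde F_n$ is $O_p(1)$ by (A.4). This gives A3.1.

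*Averages of the residuals.* Put $v_j=1-\sum_ia_{ij}=\sum_iK_{ij}(s_j^{-1}-s_i^{-1})$. The sums of the original and of the bootstrap residuals are

$$\langle v,\mu\rangle+\langle v,\varepsilon\rangle\qquad\text{and}\qquad\langle v,\mu\rangle+\langle v,(A-I)\mu\rangle+\langle A^\top v,\varepsilon\rangle+\langle v,\varepsilon^*\rangle .$$

The sum $\sum_iK_{ij}|s_j^{-1}-s_i^{-1}|$ is bounded uniformly in $j$. By (A.16) it is $O(h+\sqrt{\log n/(nh)})$ when $X_j\in[2h,1-2h]$. Its total $N$ over $j$ is thus $O(nh+\sqrt{n\log n/h})$, so that $N=o(n)$ and $hN=o(\sqrt n)$.

Now $\|v\|^2\le CN$, so the three terms containing errors are $o_p(\sqrt n)$. Also $|\langle v,(A-I)\mu\rangle|\le ChN$. Finally, by the symmetry of $K$,

$$|\langle v,\mu\rangle|=\frac12\Big|\sum_{i,j}K_{ij}(\mu_j-\mu_i)(s_j^{-1}-s_i^{-1})\Big|\le ChN .$$

Both sums are $o_p(\sqrt n)$, as Remark 3.3 requires. □
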